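# Large Margin Linear Classifiers That Forget Exactly: Tight Bounds on the Influence of Old Training Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online learners for dynamic environments often shrink their weights, so that old training instances receive small coefficients. We ask whether an old instance then stops affecting the predictions. We define the *influence* of a learner's past as the largest number of future predictions that can change when the past is rewritten, with no assumption on the data. For the L2-regularized algorithms of Shen and Dietterich this number is infinite: deleting one instance can reverse every later prediction. We construct a deterministic linear learner with influence $O(\beta^2)$, where $1/\beta$ is the margin. It satisfies the usual mistake bound for drifting targets up to a constant factor, and its cost per round does not grow with time. We prove that the order $\beta^2$ is optimal. More generally, every learner with mistake bound $d$ can be converted into one with the same mistake bound and influence at most $(10+o(1))d$. The least influence with which a class can be learned is therefore its Littlestone dimension, up to a constant factor.

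**Keywords:** Online learning, large margin classification, forgetting, stability, mistake bounds.

## 1 Introduction

A classifier that runs for years will be trained on instances that later prove to be obsolete, mislabeled or malicious. We would like their effect to be limited. The common remedy is to shrink the weight vector at each update [7, 15]. Shen and Dietterich [20] combine shrinkage with large margin updates. They expand the learned vector in terms of the training instances, observe that the coefficients of older instances decay, and conclude that those instances lose their influence.

A coefficient records only the direct contribution of an instance. The instance also helps to decide which later instances trigger updates, and these decide further updates in turn. This suggests a counterfactual question: *if the past had been different, how many future predictions would change?* In particular, can this number be bounded on every stream, however long or noisy?

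There are two reasons for doubt. First, a learner with a finite mistake bound cannot forget merely because time has passed, since the recent instances may all be uninformative. Second, it does not suffice to bring two weight vectors close together. If their directions differ at all, they disagree on some instance.

We show that a bound is possible nonetheless, and we determine its order. For instances in the unit ball and targets of norm at most $\beta$, we give a linear learner for which rewriting the *entire* past changes at most $(16+o(1))\beta^2$ future predictions. On every interval it makes $O(\beta^2+\beta P+L)$ mistakes, where $P$ is the distance traveled by the target and $L$ is the target's hinge loss. In high dimension, every learner with a finite mistake bound has influence at least $\lfloor\beta^2\rfloor$. For additive learners with $O(\beta^2)$ mistakes, even a single instance can change $\Omega(\beta^2)$ predictions. Our construction uses its base learner as a black box, so it extends to all classes that are learnable online.

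To our knowledge, no finite bound of this kind was known. Tracking bounds [4, 12, 20] and adaptive regret bounds [6, 10] control the loss on an interval. They limit the disagreement between two runs only when both runs make few mistakes. Algorithmic stability [3, 9] bounds the change in a real-valued loss, which does not prevent a sign from changing forever, and it deteriorates for nonsmooth losses [2]. The closest work in purpose is that of Hu, Schölkopf and Sanyal [13]. They use the contraction of gradient descent on smooth losses, and add noise when a deletion is requested, to obtain approximate unlearning. Differentially private online learners [14, 17, 19] are also randomized, and they bound the effect of one example on the distribution of the outputs. Our guarantee is of a different kind. It holds with certainty, covers changes of any size, and requires no notice that a change occurred.

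Section 2 defines influence and examines the existing algorithms. Section 3 builds and analyzes the new learner. Section 4 proves the lower bounds, Section 5 treats arbitrary classes, and Section 6 lists the remaining questions.

## 2 Online Algorithms and the Influence of the Past

An example is a pair $z=(\mathbf x,y)$ with $y\in\{+1,-1\}$. A deterministic learner $A$ maps each finite history of examples to a score function. It predicts $+1$ when the score is positive and $-1$ otherwise. The learner is *linear* if its score functions have the form $\mathbf x\mapsto\mathbf w\cdot\mathbf x$ on $\mathbb R^n$. All norms are Euclidean, and we scale the instances so that $\|\mathbf x\|\le1$. A sequence is *$\beta$-separable* if some $\mathbf u$ with $\|\mathbf u\|\le\beta$ satisfies $y(\mathbf u\cdot\mathbf x)\ge1$ on all of its examples.

Train two copies of $A$ on histories $h$ and $h'$, and then run both online on a common sequence $\sigma$. The **influence** $K(A)$ is the supremum, over all $h$, $h'$ and $\sigma$, of the number of rounds of $\sigma$ on which their predictions differ. The **single-instance influence** $K_1(A)\le K(A)$ is the same supremum restricted to $h=h'z$, which corresponds to deleting one example. None of these sequences is assumed separable.

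Shen and Dietterich propose two L2-regularized algorithms. Both start from $\mathbf 0$ and, whenever the margin is below 1, perform an update of the form

$$\mathbf w_{t+1}=\frac1{Z_t}(\mathbf w_t+\tau_ty_t\mathbf x_t),\qquad 0<Z_t<\infty. \tag{2.1}$$

The Perceptron, the Passive-Aggressive algorithm [5] and NORMA [15] have the same form. A round without an update has $Z_t=1$ and $\tau_t=0$.

LEMMA 2.1. *Let $A$ be a linear learner in $\mathbb R^3$ that starts from $\mathbf 0$ and obeys (2.1) on unit instances, with $\tau_t\ne0$ on mistakes. There is an infinite stream in which deleting the second example reverses every later prediction. Hence $K_1(A)=\infty$.*

*Proof.* Begin with $(\mathbf e_1,+1)$ and $(\mathbf e_2,+1)$, which are both mistakes. The copies with and without the second example now hold linearly independent vectors $\mathbf w$ and $\mathbf w'$. The cone $\{\mathbf x:\mathbf w\cdot\mathbf x<0<\mathbf w'\cdot\mathbf x\}$ is open and nonempty, so it contains a unit vector $\mathbf x$ outside their span. Present $(\mathbf x,+1)$, on which the copies disagree. Modulo $\mathbf x$, their new vectors are nonzero multiples of $\mathbf w$ and $\mathbf w'$. They are therefore independent, and we can repeat. ∎

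These disagreements may be near ties on a noisy stream. The next lemma needs neither ties nor noise. It concerns the *objective-regularized* algorithm of [20], which takes $Z_t=1+\alpha$ and $\tau_t=(1+\alpha-y_t\mathbf w_t\cdot\mathbf x_t)/\|\mathbf x_t\|^2$.

LEMMA 2.2. *For every $\alpha>0$ there is a separable, eventually periodic stream in $\mathbb R^3$ on which the objective-regularized algorithm updates in every round and has margin at most $-1$ once in every period. If the second example is deleted, the algorithm has margin 1 on every later example.*

The Appendix contains the proof. Here the coefficient of the second example decays geometrically, while its effect on the error rate is permanent. (The lemma also shows that Theorem 3.1 of [20] needs updates to be restricted to mistakes, as its proof implicitly assumes.)

## 3 Online Learning with Bounded Influence

We start from a deterministic *base learner* $B$. In state $S$ it has score function $g_S$, and an example $z$ moves it to state $S\oplus z$. We fix a convex function $\phi\ge0$ with $\phi(m)\ge1$ for $m\le0$. The *loss* of $S$ on $(\mathbf x,y)$ is $\phi(yg_S(\mathbf x))$, and we assume that it never exceeds a constant $G$. The *cost* is the loss rounded up to an integer.

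Fix an integer $N\ge2$. A sequence is **hard** if it has a subsequence on which $B$, run from its initial state, has total cost at least $N$. "Time $t$" means the moment just before round $t$, and $[s,t)$ denotes rounds $s,\dots,t-1$.

### 3.1 A Cascade of Hypotheses.

We keep $N$ states $S_t(0),\dots,S_t(N-1)$, called *levels*. All start at the initial state of $B$. Let $f_t(j)$ and $c_t(j)=\lceil f_t(j)\rceil$ be the loss and cost of level $j$ on $z_t$. A level that incurs a cost writes its updated state into the levels above it:

$$S_{t+1}(i)=\begin{cases}S_t(j)\oplus z_t&\text{for the least $j$ with } j<i\le j+c_t(j),\\ S_t(i)&\text{if there is no such $j$.}\end{cases}\tag{3.1}$$

Level 0 never changes, and information moves only upward. Keeping one witness for each length is familiar from the computation of longest increasing subsequences [8]. The coalescence argument below is in the spirit of coupling from the past [18].

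To follow how far new information has spread, define

$$r_t(p)=\min\Big\{N,\ \max_{j\le p}\,(j+c_t(j))\Big\}\quad(0\le p<N),\qquad r_t(N)=N.$$

The *front* started at time $s$ is given by $p(s,s)=0$ and $p(s,t+1)=r_t(p(s,t))$. The map $r_t$ is nondecreasing and satisfies $r_t(p)\ge p$. Hence $p(s,t)$ is nondecreasing in $t$ and nonincreasing in $s$. We say that $[s,t)$ **flushes** if $p(s,t)=N$.

LEMMA 3.1. *For all $s\le t$:*

*(a) The number $p(s,t)$ and the states $S_t(j)$ with $j\le\min\{p(s,t),N-1\}$ are functions of $(z_s,\dots,z_{t-1})$ alone.*

*(b) If $[s,t)$ flushes, then it is hard.*

*(c) If $[s,t)$ does not flush, then $\sum_{i=s}^{t-1}f_i(p(s,i))\le N-1$.*

*Proof.* We prove (a) by induction on $t$. It holds for $t=s$ because level 0 is constant. Once the front is at $N$, all levels are determined, and (3.1) keeps them so.

Suppose that $p=p(s,t)<N$. The costs $c_t(0),\dots,c_t(p)$ are determined by $z_s,\dots,z_t$, and hence so is $r_t(p)$. Consider a level $i\le\min\{r_t(p),N-1\}$. If $i\le p$, its update involves only levels up to $p$. If $i>p$, some $j\le p$ has $j+c_t(j)\ge i$, so level $i$ is overwritten and the least eligible $j$ is at most $p$. In both cases $S_{t+1}(i)$ is determined.

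The same induction shows that, while $p(s,t)<N$, each $S_t(j)$ with $j\le p(s,t)$ results from running $B$ on a subsequence of $[s,t)$ of cost at least $j$. Indeed, when $j$ overwrites $i$, the extended subsequence has cost at least $j+c_t(j)\ge i$. In the round in which the front reaches $N$, one of these subsequences extends to one of cost at least $N$. This proves (b).

For (c), note that $r_i(p)<N$ implies $r_i(p)-p\ge f_i(p)$, and sum over $i$. ∎

### 3.2 Combining the Levels.

The cascade forgets, but we must still choose which levels to predict with. Following a front is accurate by Lemma 3.1(c). However, when that front reaches $N$ we must start another, and the restart times could carry information forward forever. We instead average over restart times that can be recognized from recent data.

Let $a(t)$ be the least $s$ for which $[s,t)$ does not flush. Then $a(t)\le t$, and $a$ is nondecreasing. Call a time $b$ a **tick** if $b=1$ or $a(b)>a(b-1)$. For $b>1$, this says that some front first reaches $N$ at time $b$. Let $Q_t$ be the set of ticks $b$ with $a(t)\le b\le t$.

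LEMMA 3.2. *If $[s,t)$ does not flush, there are at most $N-1$ ticks $b$ with $s<b\le t$. Moreover, $1\le|Q_t|\le N$ for all $t$.*

*Proof.* Such a tick is the arrival time at $N$ of a front started before $s$. At time $s$ that front was not at $N$. Nor was it at 0, since it would then coincide with the front started at $s$. Fronts that share a position at time $s$ arrive together, so there are at most $N-1$ arrival times. Taking $s=a(t)$ gives $|Q_t|\le N$. Finally, the last tick $b\le t$ satisfies $a(t)=a(b)\le b$, so it belongs to $Q_t$. ∎

Fix $0<\epsilon\le1/2$, and put $\eta=\epsilon/G$ and $\pi_t(j)=r_t(j)\bmod N$. At each tick $b$ we start a *mixer*. This is a distribution $v^b_t$ on the levels, which is uniform at $t=b$. Its loss is $\bar f^b_t=\sum_jv^b_t(j)f_t(j)$, and its update is

$$v^b_{t+1}(i)=\sum_{j:\ \pi_t(j)=i}v^b_t(j)\Big(1-\eta f_t(j)+(1-\epsilon)\eta\bar f^b_t\Big)+\frac{\epsilon\eta\bar f^b_t}{N}.\tag{3.2}$$

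The new weights are nonnegative and sum to 1. The rule is a variant of the variable-share update of Herbster and Warmuth [11] in which weight travels with the fronts. Pools of restarted learners appear in [10]. There the copies are weighted by past performance, whereas we weight them equally, so that the weights carry no further memory. We predict with the score

$$g_t=\frac1{|Q_t|}\sum_{b\in Q_t}\ \sum_{j=0}^{N-1}v^b_t(j)\,g_{S_t(j)}.\tag{3.3}$$

We call this learner the **cascade algorithm**. Its bounds involve the quantities

$$E=\frac G\epsilon\ln\frac N\epsilon,\qquad\Lambda=\frac{(1+\epsilon)N+(3+2\ln N)E}{(1-\epsilon)^2}.\tag{3.4}$$

LEMMA 3.3. *Let $J$ be a finite interval that starts no earlier than the tick $b$, and let the levels $j_t$ satisfy $j_{t+1}=\pi_t(j_t)$ for $t\in J$. Then*

$$\sum_{t\in J}\Big((1-\epsilon)^2\bar f^b_t-(1+\epsilon)f_t(j_t)\Big)\le E.$$

*Proof.* Let $\delta=\epsilon/((1-\epsilon)N)$, $\lambda_t=(1-\epsilon)\eta\bar f^b_t$ and $\rho_t=\eta f_t(j_t)$. Then $\lambda_t,\rho_t\in[0,\epsilon]$, and the last term of (3.2) equals $\delta\lambda_t$. Therefore

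$$v^b_{t+1}(j_{t+1})+\delta\ \ge\ v^b_t(j_t)(1+\lambda_t-\rho_t)+\delta(1+\lambda_t)\ \ge\ (v^b_t(j_t)+\delta)(1+\lambda_t-\rho_t).$$

We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $(\lambda_t-\rho_t)^2\le\epsilon(\lambda_t+\rho_t)$. So $\ln(v^b_t(j_t)+\delta)$ increases in round $t$ by at least $(1-\epsilon)\lambda_t-(1+\epsilon)\rho_t$. Its total increase over $J$ is at most $\ln(1+1/\delta)\le\ln(N/\epsilon)$. Dividing by $\eta$ gives the claim. ∎

LEMMA 3.4. *If $[s,T)$ does not flush, the cascade algorithm makes at most $\Lambda-1$ mistakes on it.*

*Proof.* For $s\le t<T$, let $\omega_t$ be the uniform distribution on $Q_t$, and set $\omega_{s-1}=0$. Writing $x_+=\max\{x,0\}$, we first bound

$$V=\sum_{t=s}^{T-1}\sum_b\big(\omega_t(b)-\omega_{t-1}(b)\big)_+.$$

The term $t=s$ equals 1. For $t>s$, pass from $Q_{t-1}$ to $Q_t$ by inserting $t$ if it is a tick, and then deleting the expired ticks one at a time. A step between sets of sizes $m$ and $m-1$, in either direction, contributes at most $1/m$.

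Since $a(t)\le s$ throughout, no inserted tick is deleted. Thus the $k$-th insertion has $m\ge k$. All deleted ticks belong to $Q_s$, so the $k$-th deletion from the end also has $m\ge k$. By Lemma 3.2 there are at most $N$ steps of each kind. Hence

$$V\le1+2\sum_{k=1}^N\frac1k\le3+2\ln N.$$

Now take $j_t=p(s,t)$, which follows $\pi_t$ on $[s,T)$. Put $\xi^b_t=(1-\epsilon)^2\bar f^b_t-(1+\epsilon)f_t(j_t)$. For a tick $b$ and a number $\theta>0$, split the set $\{t\in[s,T):\omega_t(b)>\theta\}$ into maximal intervals. On each of them the sum of $\xi^b_t$ is at most $E$, by Lemma 3.3. One such interval begins at each $t$ with $\omega_{t-1}(b)\le\theta<\omega_t(b)$. Integrating over $\theta$ and summing over $b$, we obtain

$$\sum_{t=s}^{T-1}\sum_{b\in Q_t}\omega_t(b)\,\xi^b_t\le EV.$$

Together with Lemma 3.1(c), this gives

$$\sum_{t=s}^{T-1}\sum_{b\in Q_t}\omega_t(b)\bar f^b_t\le\frac{(1+\epsilon)(N-1)+EV}{(1-\epsilon)^2}\le\Lambda-1.$$

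By convexity, the left side is at least $\sum_t\phi(y_tg_t(\mathbf x_t))$. Every mistake contributes at least 1 to this sum. ∎

The turnover in $Q_t$ costs a factor of order $\ln N$. Because every mixer competes with the same front, this factor multiplies only the small term $E$. That is why the final bound has no logarithmic loss.

### 3.3 The Influence Bound.

THEOREM 3.1. *The cascade algorithm $A$ has the following properties.*

*(a) On an interval that contains at most $k$ disjoint hard subintervals, it makes at most $(k+1)\Lambda$ mistakes.*

*(b) Run two copies with arbitrary histories on a common sequence. Once either has made more than $2\Lambda$ mistakes on that sequence, their score functions are identical forever. Moreover, $K(A)\le4\Lambda$.*

*(c) It stores $N$ base states and $O(N^2)$ numbers. A round takes $O(N)$ evaluations, updates and copies of base states, and $O(N^2)$ further arithmetic operations.*

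*Proof.* (a) Cut the interval from left to right into shortest flushing pieces and a remainder that does not flush. By Lemma 3.1(b) there are at most $k$ flushing pieces. Each consists of a non-flushing interval and one more round. Now apply Lemma 3.4.

(b) The algorithm does not use the absolute time, so we may renumber the rounds to make the common sequence start at time $s$ in both copies. Let $t_1$ be least such that $[s,t_1)$ flushes, and let $t_2$ be least such that $[t_1,t_2)$ flushes. Either may be infinite. By Lemma 3.1(a), these times are the same in both copies.

For $t\ge t_1$ the two cascades agree, again by Lemma 3.1(a). Also $a(t)>s$, so $a(t)$ is determined by the common sequence. Hence the copies have the same ticks $b>t_1$. They also have the same mixers for these ticks, since a mixer uses only the losses of the levels from time $b$ onward.

For $t\ge t_2$ we have $a(t)>t_1$, so $Q_t$ contains only such ticks. The scores (3.3) therefore agree from time $t_2$ onward. On $[s,t_2)$ each copy makes at most $2\Lambda$ mistakes, by Lemma 3.4. Every disagreement is a mistake of one copy, so there are at most $4\Lambda$ disagreements.

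(c) Maintain the set $O_t=\{p(s,t):s\le t\}\setminus\{N\}$. Time $t+1$ is a tick exactly when $N\in r_t(O_t)$, and $O_{t+1}=(\{0\}\cup r_t(O_t))\setminus\{N\}$. For each $b\in Q_t$, store $v^b_t$ and $p(b,t)$, and discard them when $p(b,t)=N$. By Lemma 3.2 there are at most $N$ mixers, and each takes $O(N)$ operations to update. ∎

### 3.4 Linear Classifiers in Dynamic Environments.

Let $I$ be an interval, and let $\mathbf u_t$, $t\in I$, be target vectors of norm at most $\beta$. Their drift and hinge loss are

$$P=\sum_{t,\,t+1\in I}\|\mathbf u_{t+1}-\mathbf u_t\|,\qquad L=\sum_{t\in I}\ell^*_t,\qquad\text{where }\ \ell^*_t=(1-y_t\mathbf u_t\cdot\mathbf x_t)_+.$$

THEOREM 3.2. *For every $\beta\ge1$ there is a deterministic linear learner $A$ with*

$$K(A)\le4C\beta^2$$

*that makes at most $C(\beta^2+2\beta P+2L)$ mistakes on every interval, for every such target sequence. Here $C=C(\beta)$ is bounded by an absolute constant and tends to 4 as $\beta\to\infty$. The storage and the time per round are $O(\beta^2n+\beta^4)$.*

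*Proof.* Let $B$ be a projected margin Perceptron. It starts from $\mathbf 0$. When its margin $m=y\mathbf w\cdot\mathbf x$ is below $1/4$, it replaces $\mathbf w$ by the projection of $\mathbf w+y\mathbf x$ onto the ball of radius $\beta$. Take

$$\phi(m)=(1-4m)_+,\qquad G=1+4\beta,\qquad N=\lceil4\beta^2\rceil,\qquad\epsilon=\frac1{2\sqrt\beta}.$$

The score (3.3) is linear, and (3.4) gives $\Lambda=4\beta^2+O(\beta^{3/2}\ln^2(2\beta))$. Put $C=\Lambda/\beta^2$. The claims on influence and cost follow from Theorem 3.1.

To count the hard subintervals we use the standard projection argument [12]. Run $B$ on a subsequence of an interval $J\subseteq I$, and consider

$$\psi=\tfrac12\|\mathbf w\|^2-\mathbf w\cdot\mathbf u_t=\tfrac12\|\mathbf w-\mathbf u_t\|^2-\tfrac12\|\mathbf u_t\|^2.$$

This quantity starts at 0 and is always at least $-\beta^2/2$. A round without an update has cost 0. An update has cost $c\le2-4m$. Since projection does not increase the distance to $\mathbf u_t$, the update changes $\psi$ by at most

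$$m+\tfrac12-y_t\mathbf u_t\cdot\mathbf x_t\le m-\tfrac12+\ell^*_t\le-\tfrac c4+\ell^*_t.$$

Let $P_J$ and $L_J$ be the drift and loss within $J$. The movement of the target raises $\psi$ by at most $\beta P_J$ in total. The total cost is thus at most $2\beta^2+4(\beta P_J+L_J)$.

Consequently a hard $J$ has $\beta P_J+L_J\ge\beta^2/2$. So $I$ contains at most $2(\beta P+L)/\beta^2$ disjoint hard subintervals, and Theorem 3.1(a) gives the mistake bound. ∎

Suppose that the target has zero loss and moves only after a mistake, by at most $\mu<1/(2C\beta)$. Then our learner makes at most $C\beta^2/(1-2C\mu\beta)$ mistakes. For targets of norm $\beta$, this is the bound of [20, Theorem 3.2] apart from the constant $C$.

## 4 Lower Bounds

Let $\mathcal H$ be a class of $\pm1$-valued functions, which may be partial. A sequence is *realizable* if one member of $\mathcal H$ is defined and correct on all of it. Consider complete binary trees whose internal nodes carry instances and whose two outgoing edges carry the labels $\pm1$. The *Littlestone dimension* $\operatorname{Ldim}(\mathcal H)$ is the largest depth of such a tree in which every root-to-leaf path is realizable. It equals the optimal deterministic mistake bound on realizable sequences [16]; see [1] for partial functions. Separability with a margin is realizability by a partial class.

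THEOREM 4.1. *If $A$ makes finitely many mistakes on every realizable stream, then $K(A)\ge\operatorname{Ldim}(\mathcal H)$. In particular, if $A$ makes finitely many mistakes on every $\beta$-separable stream in dimension $n\ge\lfloor\beta^2\rfloor$, then $K(A)\ge\lfloor\beta^2\rfloor$.*

*Proof.* Descend a tree of depth $d$ whose paths are all realizable, always choosing the label opposite to the prediction of $A$. This gives a realizable sequence $\sigma$ on which $A$ errs $d$ times. The stream $\sigma\sigma\sigma\cdots$ is also realizable. Hence, for some $k$, the learner makes no mistake on $\sigma$ after the history $\sigma^k$. This history and the empty history lead to $d$ disagreements on $\sigma$.

For the second claim, every labeling of $\mathbf e_1,\dots,\mathbf e_{\lfloor\beta^2\rfloor}$ is $\beta$-separable. ∎

This proof rewrites a long history, and one might hope that a single instance can be made to matter much less. Call a linear learner *additive* if its weight vector always lies in the span of the instances it has seen. This includes all learners of the form (2.1) that start from $\mathbf 0$, as well as the learner of Theorem 3.2.

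THEOREM 4.2. *Let $\beta\ge32$. Let $A$ be an additive learner that makes at most $M$ mistakes on every $\beta$-separable sequence in $\mathbb R^n$, where $n\ge M+2$. Then*

$$K_1(A)\ge\frac{\lfloor\beta^2/1024\rfloor^2}{2M}.$$

We defer the proof to the Appendix. When $M=O(\beta^2)$, the bound is $\Omega(\beta^2)$. Thus the cascade algorithm is, up to a constant factor, no more sensitive to its whole past than every comparably accurate additive learner must be to one example.

## 5 Application to Arbitrary Classes and Edited Streams

For general classes, optimal influence can be obtained without a single extra mistake on realizable data.

THEOREM 5.1. *Let $B$ be a deterministic learner with mistake bound $d\ge1$ for $\mathcal H$. There is a deterministic learner $A^*$, which stores $2d+1$ states of $B$ and $O(d^2)$ numbers, with the same mistake bound $d$ and*

$$K(A^*)\le10d+O\big(\sqrt d\,\ln^2(2d)\big).$$

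*Hence the least influence of a learner for $\mathcal H$ with a finite mistake bound is $\Theta(\operatorname{Ldim}(\mathcal H))$.*

*Proof.* Use the $\pm1$ predictions of $B$ as scores, extending $B$ arbitrarily to unrealizable histories if necessary. Take $\phi(m)=(1-m)_+$, $G=2$, $N=2d+1$ and $\epsilon=1/(2\sqrt d)$. Then $\Lambda=2d+O(\sqrt d\ln^2(2d))$. A mistake costs 2 and a correct prediction costs 0, so no realizable sequence is hard.

The learner $A^*$ maintains the cascade and the mixers throughout. While $p(1,t)<N$, it predicts with level $p(1,t)$. Afterwards it predicts with (3.3).

On a realizable stream the first phase never ends, by Lemma 3.1(b), and Lemma 3.1(c) bounds the mistakes by $d$. On any stream the first phase has at most $d+1$ mistakes. In the proof of Theorem 3.1(b), both copies have left this phase by time $t_1$, so they still agree from time $t_2$ onward. Each makes at most $2\Lambda+d+1$ mistakes on $[s,t_2)$. Thus $K(A^*)\le4\Lambda+2d+2$.

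The last claim follows by taking an optimal $B$ and applying Theorem 4.1. ∎

Bounded influence also covers changes that are scattered through a stream. Call it an *edit* to replace one block of consecutive examples by another. Either block may be empty or arbitrarily long.

COROLLARY 5.1. *Any $k$ edits to a stream change at most $kK(A)$ predictions on the unedited examples.*

*Proof.* Apply the edits one at a time. Each leaves the earlier predictions unchanged and changes at most $K(A)$ later ones. ∎

For example, suppose that a user of an activity recognizer such as the one in [20] gives wrong feedback during $k$ sessions. For a binary prediction task, the learner of Theorem 3.2 changes only $O(k\beta^2)$ predictions outside those sessions. This holds however long the sessions were, and even if no linear classifier fits the remaining data.

## 6 Conclusions And Further Work

Shrinking the coefficient of an instance does not bound the number of predictions that depend on it. We showed that a deterministic learner can bound this number on every stream while retaining its mistake bound. The optimal order is $\beta^2$ for large margin classifiers in high dimension, and the Littlestone dimension in general.

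Three questions remain. First, our bounds place the best leading constant for general classes between 1 and 10. Second, Theorem 4.2 covers only additive learners, and it weakens as $M$ grows. We do not know the full tradeoff between mistakes and single-instance influence. Third, our linear learner stores about $4\beta^2$ weight vectors, while Lemma 2.1 excludes only the usual updates of a single vector. The memory needed for bounded influence is open.

## Appendix – Deferred Proofs

**Proof of Lemma 2.2**

*Proof.* Rescaling all instances by a common factor leaves the scores of this algorithm unchanged, so we ignore the bound on their norms. Every update has $\tau_t>0$ and makes the margin of the current example exactly 1.

Let $q=1/(1+\alpha)$, $\mathbf u=(1,1,3)$ and $\mathbf a=(-1,-1,1)$. Choose $k\ge1$ with $4q^{2k}\le q$. All labels are $+1$. The stream begins with $\mathbf u/11$ and $\mathbf a/2$. It then repeats a block consisting of $k$ copies of the pair $\mathbf e_1,\mathbf e_2$, followed by $\mathbf a$. The vector $2\mathbf u$ has margin at least 1 on the whole stream.

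The first example sets $\mathbf w=\mathbf u$. This vector has margin 1 on $\mathbf e_1$, $\mathbf e_2$ and $\mathbf a$. So if the second example is deleted, no further update occurs.

If it is present, we claim that the coordinates of $\mathbf w$ satisfy $w_1<1$, $w_2<1$ and $w_3\le4$ at the start of each block. The example $\mathbf a/2$ has margin $1/2$. Its update gives $w_1,w_2<1$ and $w_3=2+w_1+w_2<4$, so the claim holds for the first block.

Given the claim, each $\mathbf e_1$ or $\mathbf e_2$ in the block triggers an update, which sets its own coordinate to 1 and multiplies the others by $q$. After the $k$ pairs the vector is $(q,1,q^{2k}w_3)$. Its margin on $\mathbf a$ is at most $-q-1+4q^{2k}\le-1$. The resulting update gives $w_1,w_2<1$ and $w_3=1+w_1+w_2<3$, which restores the claim. ∎

**Proof of Theorem 4.2**

*Proof.* Let $m=\lfloor\beta^2/1024\rfloor$ and $\gamma=4/\beta$, so that $\gamma\sqrt m\le1/8$. Fix orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{M+1}$. We present instances

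$$\mathbf x_t=\tfrac12\mathbf e_t+\gamma\mathbf q_t,\qquad\mathbf q_t\in\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{t-1}),\qquad\|\mathbf q_t\|\le1.$$

They have norm at most 1 and are linearly independent. So the learner's vector has a unique expansion $\mathbf w_t=\sum_{i\in I_t}a_i\mathbf x_i$ with $I_t\subseteq\{1,\dots,t-1\}$ and all $a_i\ne0$. There are two kinds of rounds.

*Ordinary rounds, where $|I_t|\le m$.* Let $\mathbf a$ be the coefficient vector. Cauchy–Schwarz gives $\|\gamma\sum_ia_i\mathbf q_i\|\le\|\mathbf a\|/8$. Hence $\|\mathbf w_t\|\ge3\|\mathbf a\|/8$ and $|\mathbf w_t\cdot\mathbf e_0|\le\|\mathbf a\|/8$. Let $\mathbf q_t$ be the projection of $\mathbf e_0$ onto the orthogonal complement of $\mathbf w_t$. Then $\mathbf q_t\cdot\mathbf e_0\ge8/9>3/4$. The score is 0, and we give the label $+1$.

*Probe rounds, where $|I_t|>m$.* For $i\in I_t$, let $\mathbf w^i_t$ be the vector that $A$ would hold if example $i$ were deleted. It lies in the span of the other instances. Since $a_i\ne0$, it is either zero or not a multiple of $\mathbf w_t$.

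We can therefore choose $\mathbf v\in\operatorname{span}(\mathbf x_1,\dots,\mathbf x_{t-1})$ that is orthogonal to $\mathbf w_t$ but to none of the nonzero $\mathbf w^i_t$. Replacing $\mathbf v$ by $-\mathbf v$ if necessary, we may assume that at least half of the nonzero $\mathbf w^i_t$ have $\mathbf v\cdot\mathbf w^i_t<0$. Let $\mathbf q_t$ be the positive multiple of $\mathbf v+\delta\mathbf w_t$ of norm $1/4$, where $\delta>0$ is small enough to preserve these signs.

Then $\mathbf w_t$ predicts $+1$ on $\mathbf x_t$, while at least $m/2$ of the vectors $\mathbf w^i_t$ predict $-1$. (A zero vector predicts $-1$.) We give the label $-1$.

We stop after $m$ probe rounds. At any stage, let $U$ be the set of probe rounds so far, and put

$$\mathbf u=\frac\beta2\mathbf e_0-4\sum_{t\in U}\mathbf e_t.$$

The second term has norm at most $4\sqrt m\le\beta/8$, so $\|\mathbf u\|\le\beta$. In an ordinary round, $\mathbf u\cdot\mathbf x_t\ge\gamma(3\beta/8-\beta/8)=1$. In a probe round, $\mathbf u\cdot\mathbf x_t\le-2+\gamma\beta/4=-1$. The sequence is thus $\beta$-separable at every stage.

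Every round is a mistake, so the construction must stop within $M$ rounds. By then there are at least $m^2/2$ pairs $(i,t)$ such that deleting example $i$ changes prediction $t$. Some $i$ occurs in at least $m^2/(2M)$ of them. ∎

## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proc. of FOCS*, 2021.

[2] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In *Proc. of NeurIPS*, 2020.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[4] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69:143–167, 2007.

[5] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 7:551–585, 2006.

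[6] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *Proc. of ICML*, 2015.

[7] O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: A kernel-based perceptron on a fixed budget. In *Advances in NIPS 18*, 2006.

[8] M. L. Fredman. On computing the length of longest increasing subsequences. *Discrete Mathematics*, 11:29–35, 1975.

[9] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *Proc. of ICML*, 2016.

[10] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *Proc. of ICML*, 2009.

[11] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[12] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *JMLR*, 1:281–309, 2001.

[13] Y. Hu, B. Schölkopf, and A. Sanyal. Online learning and unlearning. arXiv:2505.08557, 2025.

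[14] H. Kaplan, Y. Mansour, S. Moran, K. Nissim, and U. Stemmer. Black-box differential privacy for interactive ML. In *Proc. of NeurIPS*, 2023.

[15] J. Kivinen, A. J. Smola, and R. C. Williamson. Online learning with kernels. *IEEE Transactions on Signal Processing*, 52:2165–2176, 2004.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[17] X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076, 2025.

[18] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[19] A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822, 2026.

[20] J. Shen and T. G. Dietterich. A family of large margin linear classifiers and its application in dynamic environments. *Statistical Analysis and Data Mining*, 2, 2009.
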